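# Scale-Invariant Equilibrium Selection and Point Identification of Marginal Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatments are chosen in a game with multiple equilibria, their effects are usually only bounded. We show that an invariance shared by standard solution concepts can restore point identification. Payoffs are linear in an agent-specific instrument and in market size, both independent of the unobservables. The coefficients on market size carry the strategic effects and obey known bounds. The rule of play is unknown and may depend on the shocks and the potential outcomes. It must avoid strictly dominated actions, ignore how badly they are dominated, and be invariant to the scale of payoffs.

If market size takes infinitely many values in a compact set and the other instruments vary continuously over a bounded open set, counterfactual distributions are identified on an explicit region extending beyond the support. If the instruments can also offset the range of the strategic effects, marginal treatment effects between all treatment profiles are identified on an open set of types. This holds for any number of agents and any shock distribution. Under best-response, mean-independence and rank conditions, mean payoffs are identified too, with Hölder stability when market size fills an interval. Counterexamples show that neither the invariance nor the infinite support of market size can be dropped.

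## 1 Introduction

Many treatments are chosen by agents who respond to one another, such as firms entering a market or friends taking up a risky activity. The game they play may have several equilibria, and the equilibrium that occurs may be related to the outcomes under study. Han and Kaido (2024) bring this problem into the control function approach. They count the unobserved selection mechanism among the control variables, enclose these variables in an observable set, and derive bounds on structural functions. This leaves open whether multiplicity makes bounds unavoidable when the instruments have bounded support.

This paper shows that it does not. An unrestricted selection mechanism may treat two games differently even when one is a positive multiple of the other. Standard equilibrium concepts and refinements do not, and invariance to the scale of payoffs is a basic requirement in Harsanyi and Selten (1988). We impose this invariance market by market, together with a dominance condition. The rule of play is otherwise unknown. It may differ across markets and depend on every unobservable, including the potential outcomes. Payoffs have the form used in entry models since Bresnahan and Reiss (1990): market size times a per-capita profit that depends on rivals' actions, less a fixed cost with an observed shifter. We assume that per-capita profits obey known bounds, and that the shifters and market size are independent of the unobservables.

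We obtain three results.

1. With continuous shifters and infinitely many market sizes in a compact set, the distribution of treatments and outcomes is identified on an explicit region of counterfactual instrument values (Theorem 1). If the shifters can offset the range of the strategic effects, this region reaches market size zero. Marginal treatment effects (MTEs) between any two treatment profiles are then identified on an open set of types (Corollary 1).
2. Under additional best-response, mean-independence and rank conditions, mean payoffs are identified. They are Hölder continuous in the choice probabilities when market size fills an interval (Theorem 2).
3. The conclusions on MTEs and payoffs fail with finitely many market sizes, and they fail without scale invariance, even with three firms, normal shocks and pure-strategy Nash play. For rectangular supports and profit bounds that include zero, the region in Theorem 1 is exact up to its boundary (Theorem 3).

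The argument starts from a description of the model's prediction. Under scale invariance, the observed conditional distributions are superpositions of waves that travel through the space of shifters at bounded speed, with market size in the role of time. The selection rule determines the amplitudes, which we never recover. The bound on the speed is enough to continue the superposition to market size zero. There the agents do not interact, and the selection rule is irrelevant.

This paper contributes to the literature on treatment effects with strategic selection. Balat and Han (2023) bound average effects, using instruments that offset strategic substitution. Ciliberto, Murry and Tamer (2021) use bounds to estimate a parametric model of entry and pricing. Two papers extend the MTE of Heckman and Vytlacil (2005) to games. Hoshino and Yanagi (2023) treat two players whose equilibrium is chosen by a lottery independent of the shocks and potential outcomes. Lee and Salanié (2018) require a known threshold rule, which in a game includes a threshold and an instrument for the selection itself. We know of no earlier point identification result that combines bounded instruments, an unknown shock distribution and an unknown, outcome-dependent rule of play. Our model is not nested with that of Han and Kaido, who allow nonparametric thresholds and do not require the instruments to be independent of the controls.

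In the econometrics of games, Tamer (2003), Ciliberto and Tamer (2009) and Bajari, Hong and Ryan (2010) identify payoffs through regressors with large support. The idea that selection should depend on payoffs alone, and not on their scale, appears in the last of these papers. Kashaev (2018) and Kashaev and Salcedo (2019) assume that play is independent of the shocks given the payoffs, which we do not. Kline (2016) obtains identification with bounded regressors from unimodality of the shock density. Canen and Song (2020) use a policy-invariant selection rule to predict counterfactuals within the support of the data. Our use of linear payoffs is related to the random coefficient analyses of Gautier and Hoderlein (2011), Dunker, Hoderlein, Kaido and Sherman (2018) and Masten (2018).

Unique continuation for waves of bounded speed is a classical principle. It underlies theorems of Holmgren type (Hörmander, 1990, Chapter 8) and the double cone theorem (Borchers, 1961). We prove the version we need directly from Gegenbauer's expansion of a plane wave, which also gives an extrapolation formula and a stability estimate.

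## 2 Setup

A market contains $J\ge1$ agents, who choose a treatment profile $D\in\mathcal D=\{0,1\}^J$. The outcome is
$$Y=\mu(D,U)\in\mathbb R^{d_Y},$$
where the latent element $U$ has arbitrary dimension. Potential outcomes are $Y(d)=\mu(d,U)$. Everything may be conditioned on covariates, which we suppress.

The instruments are $Z\in\mathbb R^J$ and a scalar $W>0$. When they are set to $(z,w)$, agent $j$ receives zero from action 0 and
$$\pi_j(d_{-j};z,w)=z_j+wR_j(d_{-j})-V_j \tag{2.1}$$
from action 1. The vector $V$ and the array $R$ are measurable functions of $U$. We write $\pi(z,w)$ for the array of all payoffs. Agent $j$ has a strictly dominant action if $\pi_j(\cdot\,;z,w)$ is everywhere positive or everywhere negative.

Let $D(z,w)$ be the profile that would be played at $(z,w)\in\mathbb R^J\times[0,\infty)$. It is a jointly measurable function of $(z,w,U)$, and $D=D(Z,W)$. A *structure* consists of the distribution of $U$ and the maps just described. Two structures are *observationally equivalent* if they generate the same distribution of $(Y,D,Z,W)$. An object is *point identified* if it agrees across observationally equivalent structures that satisfy the stated assumptions.

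### 2.1 Motivating Examples

**Example 1 (Entry and social interactions).** Let $W$ be market size, $R_j(d_{-j})$ be variable profit per consumer, and $V_j-Z_j$ be fixed cost. In a peer group, $W$ may instead measure the intensity of contact and $Z_j$ an individual incentive. Strategic effects may be asymmetric, random and of either sign. With two agents, nonrandom $R$ and strategic substitutes, this is a linear version of the game in Han and Kaido (2024, Section 5.3). There a latent binary variable $V_s$ decides between $(1,0)$ and $(0,1)$ when both are equilibria. $\square$

**Example 2 (Random coefficients and dynamic treatments).** With $J=1$, the rule $D=1\{Z+WR>V\}$ describes a person who weighs a voucher $Z$ against a travel distance $W$, with individual distance coefficient $R$. If $j$ indexes periods and $R_j$ depends only on earlier treatments, the same rule applied sequentially is a dynamic selection model. Because $R_j$ is random, it may depend on intermediate potential outcomes. $\square$

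## 3 Model Prediction

**Assumption 1.** $(Z,W)$ is independent of $U$. There are known constants such that $\underline r_j<R_j(d_{-j})<\bar r_j$ for all $j$ and $d_{-j}$.

Let $K=\prod_j[\underline r_j,\bar r_j]$.

**Assumption 2.** The following hold for every value of $U$.

(i) If $\pi(z',w')=c\,\pi(z,w)$ for some $c>0$, then $D(z',w')=D(z,w)$.

(ii) An agent $j$ with a strictly dominant action takes it. A change in $z_j$ that leaves this action strictly dominant does not change $D(z,w)$.

Assumption 2 holds whenever play is a function of $U$ and the set of pure, mixed or correlated equilibria, with randomization devices included in $U$. This covers sunspots, priority orderings and the variable $V_s$ of Example 1. With fixed tie-breaking, it also covers selection of the equilibrium with the largest total profit, risk dominance in two-player games, and sequential entry in order of profitability (Berry, 1992). Different markets may use different rules, and equilibrium play is not required.

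The assumption excludes rules that respond to the size of the stakes. It also excludes rules that look at the instruments directly, such as "the firm with the larger subsidy enters."

By dominance, $D_j=1$ implies $V_j\le Z_j+W\bar r_j$, and $D_j=0$ implies $V_j\ge Z_j+W\underline r_j$. These inequalities define a set-valued control function for $V$. The sets belonging to different profiles overlap when $W>0$. At $W=0$ they would partition $\mathbb R^J$ up to boundaries, but such markets are not observed.

For measurable $g$ with $|g|\le1$, define
$$H(z,w)=E\big[g\big(Y(D(z,w)),D(z,w)\big)\big].$$
By independence, $E[g(Y,D)\mid Z,W]=H(Z,W)$ almost surely.

To see how $H$ varies with $w$, take the two-agent case of Example 1, with $V_s=1$ selecting $(1,0)$. Let $g(y,d)=\phi(y)1\{d=(1,0)\}$ and $R^d=(R_j(d_{-j}))_{j\le J}$. Suppose the measures $E[\phi(Y(1,0))V_s;V\in dv]$ and $E[\phi(Y(1,0))(1-V_s);V\in dv]$ have continuous densities $a$ and $b$. Differentiating the masses of the equilibrium regions gives
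$$-\partial_{z_1}\partial_{z_2}H(z,w)=a(z+wR^{10})+b(z+wR^{00})+b(z+wR^{11})-b(z+wR^{01}).$$
At a given $w>0$, this expression confounds selection with outcomes. As $w$ varies, however, each term is simply translated. At $w=0$ the sum is $a(z)+b(z)$, which does not involve $V_s$. The next definition and proposition extend this observation to every rule allowed by Assumption 2.

**Definition 1.** A *wave family* is a family of signed measures $(\Lambda_w)_{w\in\mathbb R}$ on $\mathbb R^J$ of the form
$$\int\psi\,d\Lambda_w=\sum_{k=0}^Jw^k\int\psi(y-w\xi)\,\nu_k(d\xi,dy), \tag{3.1}$$
where the $\nu_k$ are finite signed measures with compact support in $K\times\mathbb R^J$.

Let $B_\rho$ be the open ball of radius $\rho$ about the origin.

**Proposition 1.** *Suppose Assumptions 1–2 hold, and let $\rho>0$. There is a wave family such that $\Lambda_w$ has density $H(\cdot,w)$ on $B_\rho$ for every $w\in[0,\rho]$. The supports and total variations of the $\nu_k$ are bounded in terms of $K$ and $\rho$ alone.*

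## 4 Identification

**Assumption 3.** The support $\mathcal W$ of $W$ is a compact subset of $(0,\infty)$. There is a nonempty bounded open set $\mathcal Z$ such that, almost surely, Lebesgue measure on $\mathcal Z$ is absolutely continuous with respect to the distribution of $Z$ given $W$.

Define
$$\mathcal C=\big\{(z,w)\in\mathbb R^J\times[0,\infty):\ z+(w-w_0)K\subset\mathcal Z\text{ for some accumulation point }w_0\text{ of }\mathcal W\big\}.$$
This set is relatively open. It is nonempty exactly when $\mathcal W$ is infinite, and an arbitrarily short interval of market sizes suffices.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every $w\ge0$, the distribution of $\big(Y(D(z,w)),D(z,w)\big)$ is point identified for almost every $z$ with $(z,w)\in\mathcal C$.*

The theorem predicts what would be played, and with what outcomes, at instrument values outside the support. It requires no knowledge of the payoffs, the solution concept or the selection rule beyond Assumptions 1–2.

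The proof rests on an extrapolation formula. Fix a closed ball $B\supseteq K$ with center $\xi_0$ and radius $b$. Let $p_m(x)=\sum_lp_{ml}x^{m-2l}$ be the monic Gegenbauer polynomial of degree $m$ and parameter $J/2$. Let $\omega_m$ be the probability density on the unit ball of $\mathbb R^J$ proportional to $(1-|s|^2)^m$. Define
$$\mathcal L_m=\sum_lp_{ml}\,(\partial_w-\xi_0\cdot\nabla_z)^{m-2l}\,(b^2\Delta_z)^l,$$
where $\Delta_z$ is the Laplacian.

**Proposition 2.** *Let $\Lambda$ be a wave family, let $\varphi$ be a Schwartz function with Fourier transform $\hat\varphi$, and let $h(z,w)=(\varphi*\Lambda_w)(z)$. For all $z$, $w_0$ and $\tau$,*
$$h(z,w_0+\tau)=\sum_{m\ge0}T_mh,\qquad T_mh=\frac{\tau^m}{m!}\int(\mathcal L_mh)\big(z+\tau(\xi_0+bs),w_0\big)\,\omega_m(s)\,ds. \tag{4.1}$$
*Moreover,*
$$|T_mh|\le C(m+1)^{3J}\int|\hat\varphi(t)|\big(2^{-m}+1\{eb|\tau||t|>m\}\big)\,dt, \tag{4.2}$$
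*where $C$ depends only on $J$ and on bounds for $|w_0|$, $|\tau|$ and the total variations of the $\nu_k$.*

The right side of (4.1) uses only derivatives of $h$ at market size $w_0$ and at shifters in $z+\tau B$. Applying the formula in finitely many short steps, with varying balls, replaces $B$ by $K$.

### 4.1 Causal Objects

Let $\mathcal V_0=\{v:(v,0)\in\mathcal C\}$, an open set. If $\mathcal Z=\prod_j(\underline z_j,\bar z_j)$, then $\mathcal V_0$ is nonempty exactly when some accumulation point $w_0$ satisfies
$$\bar z_j-\underline z_j>w_0(\bar r_j-\underline r_j)\quad\text{for all }j. \tag{4.3}$$
This condition compares the range of the instruments with the assumed range of $R$. It does not involve the range of $V$. When $V$ has full support, every profile keeps a probability bounded away from zero on $\mathcal Z\times\mathcal W$, so identification at infinity is unavailable.

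**Corollary 1.** *Suppose Assumptions 1–3 hold. For every $d\in\mathcal D$, the distribution of $(Y(d),V)$ is point identified on $\mathbb R^{d_Y}\times\mathcal V_0$. If potential outcomes are integrable, then*
$$E[Y(d)-Y(d')\mid V=v]$$
*is point identified for all $d,d'$ and for $P_V$-almost every $v\in\mathcal V_0$.*

All $2^J$ profiles are compared within the same subpopulation. Direct, spillover and interaction effects are therefore identified together.

**Remark 1.** Each profile separately identifies the distribution of $V$ on $\mathcal V_0$. Agreement of these $2^J$ distributions is an observable implication of the assumptions.

### 4.2 Payoffs

Learning about $R$ requires some link between payoffs and play beyond dominance. It does not require outcome data.

**Assumption 4.** (i) If all agents other than $j$ have strictly dominant actions, $D_j(z,w)$ is a best response to $D_{-j}(z,w)$. (ii) $E[R\mid V]=r$ for a nonrandom array $r$.

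Part (i) follows from two rounds of elimination of strictly dominated actions. Part (ii) holds in the usual specification with nonrandom $R$.

Write $P_d(z,w)=P(D(z,w)=d)$ and $r^d=(r_j(d_{-j}))_{j\le J}$. The *rank condition* holds for $d$ if no vector $a\ne0$ satisfies $a\cdot\nabla_zP_d(\cdot,0)=0$ on $\mathcal V_0$. Derivatives are taken in the sense of distributions. By Theorem 1, this is a condition on an identified function.

**Theorem 2.** *Suppose Assumptions 1–4 and the rank condition for $d$ hold.*

*(i) The vector $r^d$ is point identified. It is the unique solution of*
$$\partial_wP_d(\cdot,0)=r^d\cdot\nabla_zP_d(\cdot,0)\quad\text{on }\mathcal V_0. \tag{4.4}$$

*(ii) Suppose $\mathcal W$ is a nondegenerate interval. There are $C,\gamma>0$, which may depend on the true structure, such that every other structure satisfying Assumptions 1, 2 and 4 obeys*
$$|\tilde r^d-r^d|\le C\delta^\gamma,\qquad \delta=\sup_A\Big|\iint_A(\tilde P_d-P_d)\,dz\,dw\Big|.$$
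*Here tildes refer to the other structure, and $A$ ranges over boxes contained in $\mathcal Z\times\mathcal W$.*

Equation (4.4) holds because ambiguity about play requires at least two agents without dominant actions. Its contribution is of order $w^2$, whereas payoffs matter at order $w$.

**Remark 2.** Suppose the sample is i.i.d. and $(Z,W)$ has a known density bounded away from zero on $\mathcal Z\times\mathcal W$. Inverse density weighting estimates $\iint_AP_d$ with error $O_p(n^{-1/2})$ uniformly over boxes, which form a VC class. Under part (ii), any structure that minimizes the resulting distance up to $n^{-1/2}$ therefore estimates $r^d$ at the polynomial rate $n^{-\gamma/2}$. The exponent may be small. We claim no rate for the MTEs.

### 4.3 Necessity of the Conditions

**Theorem 3.** *Suppose Assumption 3 holds and $Z\in\mathcal Z$ almost surely.*

*(i) Let $\mathcal Z$ be a box, $\mathcal W$ a nondegenerate interval, and $0\in K$. Given $w^*\ge0$, let $w_0$ be the nearest point of $\mathcal W$. If $z^*+(w^*-w_0)K\not\subset\operatorname{cl}\mathcal Z$, there are two observationally equivalent structures satisfying Assumptions 1, 2 and 4 whose counterfactual distributions at $(z,w^*)$ differ for all $z$ near $z^*$. If $w^*=0$, they also differ in $E[Y(d)\mid V=v]$ for some $d$ and all $v$ near $z^*$.*

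*(ii) Let $J=3$. Suppose either that $\mathcal W$ is finite or that Assumption 2(i) is dropped. There are two observationally equivalent structures satisfying the rest of Assumptions 1, 2 and 4, with standard normal $V$, nonrandom $R$ and pure-strategy Nash play, that differ in $R$ and in $E[Y(1,0,0)\mid V=v]$ at every $v$.*

Part (ii) holds however large the bounded set $\mathcal Z$ is. Linear payoffs and variation in market size therefore do not produce identification by themselves. Neither does scale invariance with any finite number of market sizes.

## 5 Applications of the Identification Results

### 5.1 Entry with Normal Shocks

Empirical entry models often take the shocks and the outcome errors to be jointly normal. The local conclusion of Corollary 1 then extends to the whole population.

**Corollary 2.** *Suppose Assumptions 1–3 hold and $\mathcal V_0\neq\emptyset$. Restrict attention to structures in which $V$ is nondegenerate normal, potential outcomes are integrable, and each $v\mapsto E[Y(d)\mid V=v]$ is real analytic. Then the distribution of $V$ and all average treatment effects $E[Y(d)-Y(d')]$ are point identified. Under Assumption 4, so is the entire array $r$.*

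No smoothness is imposed on the selection rule. The structures in Theorem 3(ii) have normal shocks and constant conditional means, so those restrictions cannot replace scale invariance.

### 5.2 Heterogeneous Strategic Effects

Mean independence and the rank condition can be dropped if exposure varies across agents. Replace $wR_j$ in (2.1) by $wA_jR_j$, where $A\in(0,\infty)^J$ is observed.

**Corollary 3.** *Suppose $(Z,W,A)$ is independent of $U$, and $A$ takes $J$ linearly independent values, each with positive probability. Suppose Assumptions 1–3 and 4(i) hold given each of these values. Then every $E[R_j(d_{-j})\mid V=v]$ is point identified for $P_V$-almost every $v$ in the intersection of the corresponding sets $\mathcal V_0$.*

For $J=1$, no variation in $A$ is needed. In Example 2, suppose vouchers range over $(0,\bar z)$, distances range over $[w_1,w_2]$ with $0<w_1<w_2$, and $-\bar r<R<0$. Both the MTE and the mean distance coefficient given $V=v$ are then identified for $0<v<\bar z-w_1\bar r$. This is a nonparametric, bounded-coefficient counterpart of the selection model in Han and Kaido's empirical illustration.

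### 5.3 Multinomial Treatments

Let agent $j$ choose from $\{0,\dots,m_j\}$. Action $a$ pays $z_{ja}+wR_{ja}(d_{-j})-V_{ja}$, with all three terms zero for $a=0$. Thus $Z$ and $V$ have dimension $N=\sum_jm_j$, and $r^d=(r_{ja}(d_{-j}))_{j,a\ge1}$.

Replace the bounds in Assumption 1 by $|R_{ja}(d_{-j})-R_{ja'}(d_{-j})|<\bar r$. With $x_{j0}=0$, let
$$K=\{x\in\mathbb R^N:|x_{ja}-x_{ja'}|\le\bar r\text{ for all }j,a,a'\}.$$
Replace Assumption 2(ii) by the following requirement. An action strictly dominated by another action is not played, and lowering its payoff by a constant relative to the agent's other actions does not change play.

**Corollary 4.** *With these modifications, Theorems 1 and 2 and Corollary 1 remain valid.*

## 6 Concluding Remarks

With linear payoffs, bounded strategic effects and exogenous instruments, multiplicity need not prevent point identification. Scale invariance and dominance link markets of different sizes, and sufficient bounded variation in the instruments then reveals what would happen without interaction. This remains true when equilibrium selection depends on the potential outcomes. Practical estimators, and payoffs that depend on the instruments in an unknown nonlinear way, are left open.

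## Appendix A Proofs

Let $O_d=\{y:(2d_j-1)y_j>0\text{ for all }j\}$. By dominance, $D(z,0)=d$ whenever $z-V\in O_d$.

### A.1 Proofs of Propositions 1–2 and Theorems 1–3

**Proof of Proposition 1.** Define $S(x)=D(V-x,1)$, the profile played when payoffs are $R_j(\cdot)-x_j$. For $w>0$, Assumption 2(i) gives $D(z,w)=S((V-z)/w)$. Agent $j$ has a strictly dominant action whenever $x_j\notin(\underline r_j,\bar r_j)$. Applying Assumption 2(ii) one coordinate at a time shows that $S(x)$ equals the value of $S$ at the projection of $x$ on $K$.

For each face $F$ of $K$, including $K$ itself, let $N_F$ be its outward normal cone. The sets $wF+N_F$ partition $\mathbb R^J$ up to null sets. On each of them, substitute $V-z=w\xi+n$ with $\xi\in F$ and $n\in N_F$. The Jacobian is $w^{\dim F}$, and $D(z,w)=S(\xi)$. For bounded $\psi$ vanishing outside $B_\rho$, we obtain
$$\int\psi(z)H(z,w)\,dz=\sum_Fw^{\dim F}\,E\int_F\int_{N_F}g\big(Y(S(\xi)),S(\xi)\big)\,\psi(V-n-w\xi)\,dn\,d\xi. \tag{A.1}$$
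Integration over a point means evaluation.

The identity also holds at $w=0$, where only vertices contribute. At a vertex $\xi$, the profile $d=S(\xi)$ has $d_j=1$ exactly when $\xi_j=\underline r_j$, and the normal cone is $-\operatorname{cl}O_d$.

Put $y=V-n$. For $w\le\rho$, only values with $|y|\le\rho'=\rho(1+\max_K|\xi|)$ matter. Whatever the value of $V$, the set of corresponding $n\in N_F$ has measure at most $(2\rho')^{J-\dim F}$. Restricting (A.1) to this set and collecting the faces of dimension $k$ defines $\nu_k$, with the stated bounds. $\square$

**Proof of Proposition 2.** The case $\tau=0$ is immediate, so let $\tau\ne0$. Put $\alpha=J/2$. Write $(\alpha)_m$ for the rising factorial and $\mathcal J$ for the Bessel function of the first kind. Let $G_m=2^m(\alpha)_m\,p_m/m!$ be the Gegenbauer polynomial in its usual normalization.

We use two classical formulas. For $q>0$, a unit vector $\theta$ and $x\in[-1,1]$,
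$$\hat\omega_m(q):=\int e^{iq\theta\cdot s}\omega_m(s)\,ds=\Gamma(\alpha+m+1)(q/2)^{-\alpha-m}\mathcal J_{\alpha+m}(q),$$
$$e^{iqx}=\Gamma(\alpha)(q/2)^{-\alpha}\sum_{m\ge0}i^m(\alpha+m)\mathcal J_{\alpha+m}(q)\,G_m(x).$$
See Stein and Weiss (1971, Theorem IV.4.15) and Watson (1944, §11.5). Together with parity, they give, for all real $q$,
$$e^{iqx}=\sum_{m\ge0}a_m(q)G_m(x),\qquad a_m(q)=\frac{(iq)^m\hat\omega_m(q)}{2^m(\alpha)_m}. \tag{A.2}$$

For $0\le l\le m$ and $q\neq0$, we claim that
$$|q|^{-l}|a_m(q)|\le C(m+1)\big(2^{-m}+1\{e|q|>m\}\big). \tag{A.3}$$
There are three cases.

- If $|q|\le1$, use $|\hat\omega_m|\le1$ and $(\alpha)_m\ge1/2$.
- If $|q|>1$ and $e|q|>m$, use $|\mathcal J_{\alpha+m}|\le1$, which gives $|a_m(q)|\le2^\alpha\Gamma(\alpha)(\alpha+m)$.
- If $1<|q|\le m/e$, use $(\alpha)_m\ge m!/(2m)$ and $m!\ge(m/e)^m$, which give $|a_m(q)|\le2m\,2^{-m}$.

On $[-1,1]$ we have $|G_m|\le G_m(1)\le(m+1)^{J-1}$. Markov's inequality for polynomials then gives $|G_m^{(l)}|\le(m+1)^{J-1+2l}$, and $G_m^{(l)}=0$ for $l>m$. Hence (A.2) may be differentiated in $x$ term by term.

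By Fourier inversion, $h$ is a superposition of the functions $w^ke^{it\cdot(z+w\xi)}$ with weights $(2\pi)^{-J}\hat\varphi(t)e^{-it\cdot y}\,dt\,\nu_k(d\xi,dy)$. Derivatives may be taken under the integral. Fix $t\ne0$ and $\xi\in K$, and put
$$\kappa=b|t|,\qquad x=t\cdot(\xi-\xi_0)/\kappa\in[-1,1],\qquad q=\tau\kappa.$$
Then $e^{it\cdot(z+w\xi)}$ equals $f_x(z,w)=e^{it\cdot(z+w\xi_0)}e^{i\kappa xw}$, and $\mathcal L_mf_x=(i\kappa)^mp_m(x)f_x$. Therefore
$$T_mf_x=e^{it\cdot(z+(w_0+\tau)\xi_0)}\,e^{i\kappa xw_0}\,a_m(q)\,G_m(x).$$
Since $w^kf_x=(i\kappa)^{-k}\partial_x^kf_x$, Leibniz's rule gives
$$T_m(w^kf_x)=e^{it\cdot(z+(w_0+\tau)\xi_0)}\,e^{i\kappa xw_0}\sum_{l=0}^k\binom klw_0^{k-l}\tau^l(iq)^{-l}a_m(q)\,G_m^{(l)}(x).$$
By (A.2), the sum over $m$ is $(w_0+\tau)^kf_x(z,w_0+\tau)$. By (A.3) and $k\le J$, the $m$th term is at most $C(m+1)^{3J}(2^{-m}+1\{e|q|>m\})$ in modulus. Integrating this bound proves (4.2). Its sum over $m$ grows only polynomially in $|t|$, so dominated convergence proves (4.1). $\square$

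**Proof of Theorem 1.** Take two observationally equivalent structures and fix $g$. Let $(z^*,w^*)\in\mathcal C$, with associated accumulation point $w_0$. Choose $\rho$ so that $\mathcal Z\cup\{z^*\}\subset B_\rho$ and $\mathcal W\cup\{w^*\}\subset[0,\rho]$. Let $\Lambda$ be the difference of the two wave families from Proposition 1. By Assumption 3, $\Lambda_w$ vanishes on $\mathcal Z$ for $P_W$-almost every $w$.

Take $\varphi\in C_c^\infty(B_\epsilon)$. Put $h=\varphi*\Lambda$ and $\mathcal Z_\epsilon=\{z:\operatorname{dist}(z,\mathcal Z^c)>\epsilon\}$. The function $h$ is smooth in $(z,w)$, so it vanishes on all of $\mathcal Z_\epsilon\times\mathcal W$. For each $z\in\mathcal Z_\epsilon$, the zeros of $h(z,\cdot)$ accumulate at $w_0$. Hence all derivatives of $h$ vanish on $\mathcal Z_\epsilon\times\{w_0\}$.

Let $\mathcal N$ consist of the points $(z,w)$ such that $h$ and all its derivatives vanish on $O\times\{w\}$ for some neighborhood $O$ of $z$. Suppose $(z+\tau B)\times\{w\}\subset\mathcal N$ for a closed ball $B\supseteq K$. By compactness, the inclusion persists under small changes in $(z,\tau)$. Formula (4.1) then shows that $h$ vanishes near $(z,w+\tau)$, so this point belongs to $\mathcal N$.

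Lemma 1 below now gives $h(z,w^*)=0$ whenever $z+(w^*-w_0)K\subset\mathcal Z_\epsilon$. For all small $\epsilon$, this covers a fixed neighborhood of $z^*$. Letting $\varphi$ run through an approximate identity shows that the two functions $H(\cdot,w^*)$ agree almost everywhere near $z^*$. Countably many neighborhoods and a countable measure-determining class of functions $g$ complete the proof. $\square$

**Proof of Theorem 2.** (i) Lemma 2 below and Assumption 4(ii) give, for $\psi\in C_c^\infty(\mathbb R^J)$,
$$\frac{d}{dw}\Big|_{w=0+}\int\psi\,P_d(\cdot,w)\,dz+r^d\cdot\int\nabla\psi\;P_d(\cdot,0)\,dz=0. \tag{A.4}$$
This is (4.4). If $\psi$ is supported in $\mathcal V_0$, then $\operatorname{supp}\psi\times[0,\epsilon]\subset\mathcal C$ for some $\epsilon>0$. Theorem 1 therefore identifies both the derivative and the last integral. By the rank condition, there are $\psi_1,\dots,\psi_J\in C_c^\infty(\mathcal V_0)$ such that the matrix $M$ with rows $\int\nabla\psi_i\,P_d(\cdot,0)\,dz$ is invertible. Thus (A.4) determines $r^d$.

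(ii) Choose $\rho$ so that $B_\rho$ contains the closures of $\mathcal Z$ and $\mathcal V_0$, and $\mathcal W\subset[0,\rho]$. Let $\Lambda$ and $\tilde\Lambda$ be the wave families of $P_d$ and $\tilde P_d$. For $\lambda\ge1$, let $\varphi_\lambda$ be the $N(0,I/\lambda)$ density. Consider
$$h=\varphi_\lambda*(\Lambda-\tilde\Lambda)$$
as the alternative structure ranges over those with $\delta\le e^{-\lambda}$.

The constants $C,c>0$ below may change from line to line, but they never depend on $\lambda$ or on the alternative. Call a quantity *small* if its modulus is at most $Ce^{-c\lambda}$. Let $\mathcal N\subset\mathbb R^{J+1}$ be the open set of points that have a neighborhood on which $h$ is uniformly small.

*Step 1: $\mathcal Z\times\operatorname{int}\mathcal W\subset\mathcal N$.* Fix a point of this set. Choose a smooth cutoff $\chi$ that equals one near its $z$ coordinate and is supported in a closed box inside $\mathcal Z$. For nearby $(z,w)$, Gaussian decay and Proposition 1 show that $h(z,w)$ differs by a small quantity from
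$$\int\chi(z')\varphi_\lambda(z-z')\,(P_d-\tilde P_d)(z',w)\,dz'.$$
Integrating its mixed derivative expresses $\chi(\cdot)\varphi_\lambda(z-\cdot)$ as a signed mixture of indicators of boxes in $\mathcal Z$, with total weight at most $C\lambda^J$. The average of the last display over $[w,w+\ell]\subset\mathcal W$ is thus at most $C\lambda^J\delta/\ell$ in modulus. By (3.1), $|\partial_wh|\le C\lambda^J$ locally. Taking $\ell$ to be a sufficiently small fixed multiple of $e^{-\lambda/2}$ shows that $h(z,w)$ is small.

*Step 2: derivatives on $\mathcal N$.* By (3.1), $h$ is entire in $(z,w)$, and $|h|\le Ce^{C\lambda}$ on bounded subsets of $\mathbb C^{J+1}$. We use the two-constants theorem (Ransford, 1995, §4.3) in the following form. If $f$ is holomorphic on a disc centered on the real line, with $|f|\le M_1$ on the disc and $|f|\le M_0\le M_1$ on its real diameter, then
$$|f(\zeta)|\le M_0^{1-\eta(\zeta)}M_1^{\eta(\zeta)}.$$
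Here $\eta$ does not depend on $f$ and tends to zero at the center.

Applying this to the $J+1$ variables in turn shows that $h$ is small on a complex neighborhood of each point of $\mathcal N$. Cauchy's estimates then give, on each compact subset of $\mathcal N$ and for every multi-index $\beta$,
$$|\partial^\beta h|\le\beta!\,C^{|\beta|+1}e^{-c\lambda}. \tag{A.5}$$

*Step 3: propagation.* Suppose $(z+\tau B)\times\{w\}\subset\mathcal N$ for a closed ball $B\supseteq K$. The following estimates are uniform near $(z,\tau)$.

The roots of $p_m$ lie in $[-1,1]$, so $\sum_l|p_{ml}|\le2^m$. By (A.5), $|T_mh|\le C^{m+1}e^{-c\lambda}$. Hence $\sum_{m\le a\lambda}|T_mh|$ is small for a sufficiently small constant $a>0$.

Since $\hat\varphi_\lambda(t)=e^{-|t|^2/(2\lambda)}$, (4.2) gives
$$|T_mh|\le C(m+1)^{3J}\lambda^{J/2}\big(2^{-m}+e^{-cm^2/\lambda}\big).$$
The sum over $m>a\lambda$ is therefore small as well. Thus $(z,w+\tau)\in\mathcal N$.

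For $v\in\mathcal V_0$, openness of $\mathcal Z$ lets us choose $w_0\in\operatorname{int}\mathcal W$ with $v-w_0K\subset\mathcal Z$. Step 1 and Lemma 1 give $\mathcal V_0\times\{0\}\subset\mathcal N$.

*Step 4: conclusion.* Define
$$\mathcal E(\psi)=\frac{d}{dw}\Big|_{w=0}\int\psi\,d\Lambda_w+r^d\cdot\int\nabla\psi\,d\Lambda_0,$$
and define $\tilde{\mathcal E}$ in the same way. Both functionals are bounded by $C\|\psi\|_{C^1}$ by (3.1). Both vanish on $C_c^\infty(B_\rho)$ by (A.4).

The function $\psi_i^\lambda=\psi_i*\varphi_\lambda$ is within a small $C^1$ distance of an element of $C_c^\infty(B_\rho)$. Hence $\mathcal E(\psi_i^\lambda)-\tilde{\mathcal E}(\psi_i^\lambda)$ is small. This difference equals
$$\int\psi_i\,\partial_wh(\cdot,0)\,dz+\tilde r^d\cdot\int\nabla\psi_i\;h(\cdot,0)\,dz+(r^d-\tilde r^d)\cdot\int\nabla\psi_i^\lambda\,d\Lambda_0.$$
The first two terms are small by Step 3 and (A.5). As $\lambda\to\infty$, the last integral converges to the $i$th row of $M$. Therefore $|r^d-\tilde r^d|\le Ce^{-c\lambda}$ for all sufficiently large $\lambda$ with $\delta\le e^{-\lambda}$.

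Take $\lambda=\log(1/\delta)$, or let $\lambda\to\infty$ if $\delta=0$. Values of $\delta$ bounded away from zero are covered by increasing $C$, since $r^d,\tilde r^d\in K$. $\square$

**Proof of Theorem 3.** (i) Some coordinate of $z^*+(w^*-w_0)K$ leaves the closure of the corresponding side of $\mathcal Z$. By symmetry, suppose it is coordinate $j$ and it exceeds the upper endpoint $\bar z_j$.

If $w^*\in\mathcal W$, take $\xi_j=0$. Otherwise, let $\xi_j$ maximize $(w^*-w_0)\xi_j$ over $[\underline r_j,\bar r_j]$; the maximum is nonnegative because $0\in K$. In either case,
$$z_j^*+w^*\xi_j>\bar z_j+w\xi_j\quad\text{for all }w\in\mathcal W.$$
By compactness of $\mathcal W$, we can preserve this inequality while perturbing $\xi_j$ and completing it to a point $\xi\in\operatorname{int}K$.

Let $V$ be standard normal. For every $k$, let $R_k\equiv\xi_k$ and $D_k(z,w)=1\{z_k+w\xi_k>V_k\}$. For small $\epsilon$, markets with $|V-z^*-w^*\xi|<\epsilon$ never have $D_j=1$ in the data.

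In the first structure, set all potential outcomes to zero. In the second, change $Y(d)$ to one in these markets for every $d$ with $d_j=1$. The two structures are observationally equivalent. At $(z,w^*)$ with $z$ near $z^*$, a positive fraction of these markets has $D_j=1$, so the counterfactual distributions differ. For $w^*=0$, the conditional means differ whenever $|v-z^*|<\epsilon$.

(ii) *Step 1: a family of structures.* Let $\xi_0$ be the center of $K$. Let $\Delta$ be symmetric, with $\Delta_{12}=\Delta_{13}=2\epsilon$ and $\Delta_{23}=\epsilon$. For $|t|<\epsilon$, define
$$R_j^t(d_{-j})=\xi_{0j}-\sum_{k\ne j}\Delta_{jk}d_k+t\,1\Big\{\sum_{k\ne j}d_k=1\Big\}.$$
Choose $\epsilon<1/4$ small enough for Assumption 1 to hold.

Let $V$ be standard normal with density $f$, and let $\zeta$ be an independent Bernoulli$(1/2+t)$ variable. Set $Y(1,0,0)=\zeta$, and set all other potential outcomes to zero. For $w>0$, put $x=(V-z)/w$. The game with payoffs $R_j^t-x_j$ has the potential
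$$\sum_jd_j(\xi_{0j}-x_j)-\sum_{j<k}\Delta_{jk}d_jd_k+t\,1\Big\{\sum_jd_j\ge2\Big\},$$
so it has a pure equilibrium.

In structure $t$, select uniformly among the pure equilibria. All draws use a single independent uniform variable and a fixed ordering of the profiles. At $w=0$, set $D_j=1\{z_j>V_j\}$. Write
$$Q^t_{d,y}(z,w)=P(D(z,w)=d,\zeta=y),\qquad Q_d^t=Q^t_{d,0}+Q^t_{d,1}.$$
The data are determined by the functions $Q_d^t$ and $Q^t_{100,1}$. We will modify selection in structure $t$ so that it generates the data of structure $0$.

*Step 2: the equilibria.* Each $R_j^t$ is largest with no rival and smallest with two. Apart from ties, $000$ and $111$ are therefore unique whenever they are equilibria, and their probabilities do not depend on $t$.

At $t=0$, consider $x=\xi_0-a\epsilon(1,1,1)$. Direct comparison of payoffs gives the following strict equilibria:

- for $a=1/2$, the profiles $100$, $010$ and $001$;
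- for $a=3/2$, the profiles $100$ and $011$;
- for $a=5/2$, the profiles $011$, $101$ and $110$.

No agent has a dominant action at these points. The same statements hold on small open boxes around them for all small $t$. Thus the six intermediate profiles are connected by a tree whose edges join profiles that are both equilibria on one of these boxes.

*Step 3: the required corrections.* For the six intermediate profiles, define
$$g_{100,1}=Q^0_{100,1}-Q^t_{100,1},\qquad g_{010,1}=-g_{100,1},\qquad g_{d,1}=0\text{ otherwise},$$
$$g_{d,0}=Q_d^0-Q_d^t-g_{d,1}.$$
Adding $g_{d,y}$ to $Q^t_{d,y}$ would reproduce the data of structure $0$. For each $y$, we have $\sum_dg_{d,y}=0$. The corrections are therefore sums of transfers along the edges of the tree, and each transfer $g(z,w)$ is a fixed linear combination of the $g_{d,y}$.

Each $Q^t_{d,y}$ has the form $w^3\int f(z+wx)q^t(x)\,dx$, where $0\le q^t\le1$ and $q^t\to q^0$ almost everywhere. Hence every transfer and its $z$-derivatives tend to zero as $t\to0$, uniformly for bounded $z$ and $w\in\mathcal W$.

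*Step 4: implementing a transfer.* Consider a transfer $g$ from $d'$ to $d$ at $\zeta=y$, where both profiles are equilibria on the box $M$. Let $\beta(v,x)$ vanish for $x\notin M$. When $\zeta=y$, add
$$\frac{\beta(V,x)}{f(V)\,P(\zeta=y)}$$
to the selection probability of $d$, and subtract it from that of $d'$. This moves mass $\int\beta(v,(v-z)/w)\,dv$.

If $\mathcal W$ is finite, Lemma 3 supplies $\beta$ for which this mass equals $g$ on $\mathcal Z\times\mathcal W$. If Assumption 2(i) is dropped, let $\beta$ depend on the instruments directly. Take $\beta=g(z,w)1\{x\in M\}/(w^3|M|)$ for $(z,w)\in\mathcal Z\times\mathcal W$, and zero otherwise.

In both cases, $\beta$ tends to zero uniformly as $t\to0$ and vanishes for $v$ outside a fixed bounded set. The original selection probabilities of $d$ and $d'$ are at least $1/8$ on $M$. All the transfers together therefore leave valid probabilities when $t\ne0$ is small.

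The modifications occur only where no agent has a dominant action, so Assumption 2(ii) holds. When $\mathcal W$ is finite, play depends on the instruments only through $x$. Since $R_j^t$ is nonconstant, proportional payoff arrays have the same $x$ or both have $w=0$, so Assumption 2(i) holds as well. Assumption 4 is immediate.

The modified structure $t$ is observationally equivalent to structure $0$. It has different payoffs, and $E[Y(1,0,0)\mid V]=1/2+t$. $\square$

### A.2 Lemmas

**Lemma 1.** *Let $K$ be compact and convex. Suppose $\mathcal N\subset\mathbb R^J\times\mathbb R$ has the following property: for every closed ball $B\supseteq K$, the inclusion $(z+\tau B)\times\{w\}\subset\mathcal N$ implies $(z,w+\tau)\in\mathcal N$. If $O$ is open, $O\times\{w_0\}\subset\mathcal N$ and $z^*+\tau^*K\subset O$, then $(z^*,w_0+\tau^*)\in\mathcal N$.*

*Proof.* We may assume $\tau^*\ne0$. Put $K'=\tau^*K$, and choose $\epsilon>0$ so that the closed $2\epsilon$-neighborhood of $z^*+K'$ lies in $O$. Let $L=(\operatorname{diam}K')^2/(2\epsilon)$, and take a positive integer $n\ge2L/\epsilon$. For $i=0,\dots,n$, define
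$$K_i=z^*+(1-i/n)K',\qquad \epsilon_i=(2-i/n)\epsilon,\qquad A_i=\{z:\operatorname{dist}(z,K_i)\le\epsilon_i\}.$$
We show by induction that $A_i\times\{w_0+i\tau^*/n\}\subset\mathcal N$. This holds for $i=0$.

Let $z\in A_{i+1}$. Write $z=p+s\theta$ with $p\in K_{i+1}$, $|\theta|=1$ and $0\le s\le\epsilon_{i+1}$. Let $k$ maximize $\theta\cdot k$ over $K'$. For every $k'\in K'$,
$$|k'-k+L\theta|^2\le(\operatorname{diam}K')^2+L^2\le(L+\epsilon)^2.$$
So the closed ball $B'$ with center $k-L\theta$ and radius $L+\epsilon$ contains $K'$.

By convexity, $p+k/n\in K_i$. The distance from this point to any point of $z+B'/n$ is at most
$$|s-L/n|+(L+\epsilon)/n\le\max\{s,2L/n\}+\epsilon/n\le\epsilon_i.$$
Hence $z+B'/n\subset A_i$. The assumed property, with $B=B'/\tau^*$ and $\tau=\tau^*/n$, completes the induction. Finally, $z^*\in A_n$. $\square$

**Lemma 2.** *Under Assumptions 1, 2 and 4(i), every $\psi\in C_c^\infty(\mathbb R^J)$ satisfies*
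$$\frac{d}{dw}\Big|_{w=0+}\int\psi(z)P_d(z,w)\,dz=-E\int R^d\cdot\nabla\psi(z)\,1\{z-V\in O_d\}\,dz.$$

*Proof.* Fix $U$, and use the partition in the proof of Proposition 1. The set of $z\in\operatorname{supp}\psi$ with $V-z\in wF+N_F$ for some face of dimension at least two has measure $O(w^2)$, uniformly in $U$.

Outside this set, at most one agent lacks a strictly dominant action. Apart from a null set of ties, Assumptions 2(ii) and 4(i) then imply that $D(z,w)=d$ exactly when $d$ is a strict equilibrium. That is the event $z+wR^d-V\in O_d$. Changing variables gives
$$\int\psi(z)P_d(z,w)\,dz=E\int\psi(z-wR^d)\,1\{z-V\in O_d\}\,dz+O(w^2).$$
Since $R^d$ is bounded, we may differentiate under the expectation. $\square$

**Lemma 3.** *Let $M$ be an open box, $\mathcal Z$ a bounded set, and $w_1,\dots,w_L$ distinct positive numbers. There are a ball $A$, an integer $n$ and a constant $C$ with the following property. For any smooth $g_1,\dots,g_L$, there is a measurable $\beta$ vanishing outside $A\times M$ such that $|\beta|\le C\max_l\|g_l\|_{C^n(A)}$ and*
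$$\int\beta\big(v,(v-z)/w_l\big)\,dv=g_l(z)\qquad(z\in\mathcal Z,\ l\le L).$$

*Proof.* Multiply each $g_l$ by a fixed compactly supported smooth cutoff equal to one on $\mathcal Z$. Let $b$ be a translate of the $L$-fold convolution of the uniform density on a small cube, with support in $M$. Its distributional derivatives $\partial_1^kb$ are bounded functions for $k\le L-1$.

In one variable, if a smooth $g$ vanishes for large arguments, the equation $a^{-1}\int_0^a\gamma(z+s)\,ds=g(z)$ has the solution
$$\gamma(z)=-a\sum_{i\ge0}g'(z+ia).$$
The sum is locally finite, and $\gamma$ again vanishes for large arguments. Applying this formula $L$ times in each coordinate and translating, we obtain smooth $\gamma_l$ with
$$w_l^J\int\gamma_l(z+w_lx)\,b(x)\,dx=g_l(z).$$

Next, invert a Vandermonde matrix and take antiderivatives in the first coordinate. This gives smooth $\beta_0,\dots,\beta_{L-1}$ with $\sum_k(-w_l)^k\partial_1^k\beta_k=\gamma_l$ for every $l$. Put $\beta(v,x)=\sum_k\beta_k(v)\,\partial_1^kb(x)$. Substituting $v=z+w_lx$ and integrating by parts gives the required identity.

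Only $v\in\bigcup_l(\mathcal Z+w_l\operatorname{supp}b)$ matters, so we may set $\beta$ to zero elsewhere. On bounded sets, the construction uses a fixed finite number of derivatives, translations, sums and integrals. This gives the bound. $\square$

### A.3 Proofs of Corollaries

**Proof of Corollary 1.** For bounded measurable $\phi$, Theorem 1 identifies $E[\phi(Y(d))1\{z-V\in O_d\}]$ for almost every $z\in\mathcal V_0$. Its distributional derivative $\partial_{z_1}\cdots\partial_{z_J}$, multiplied by $\prod_j(2d_j-1)$, is the measure $E[\phi(Y(d));V\in dz]$. $\square$

**Proof of Corollary 2.** By Corollary 1, the density of $V$ and the conditional means are identified on a nonempty open set. By analyticity they are identified everywhere, and integration gives $E[Y(d)]$.

The function $P_d(z,0)=P(z-V\in O_d)$ is positive and real analytic. If $a\cdot\nabla P_d(\cdot,0)=0$ on $\mathcal V_0$ for some $a\ne0$, then $P_d(z+sa,0)$ is constant in $s$. But it tends to zero as $s\to\infty$ or as $s\to-\infty$. So the rank condition holds for every $d$, and Theorem 2 applies. $\square$

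**Proof of Corollary 3.** Let $F_j(z)=E[R_j(d_{-j})1\{z-V\in O_d\}]$. For each of the $J$ values $a$ of $A$, Theorem 1 and Lemma 2 identify $\sum_ja_j\partial_{z_j}F_j$ on the common open set. Linear independence identifies each $\partial_{z_j}F_j$. Differentiating in the remaining coordinates gives, up to a known sign, the measure $E[R_j(d_{-j});V\in dz]$. Corollary 1 supplies the distribution of $V$. $\square$

**Proof of Corollary 4.** Proposition 2 and Lemma 1 hold in any dimension and for any compact convex $K$. Binary actions entered the other arguments only through the partition in Proposition 1 and the cones $O_d$. We replace both.

Identify each $x_j$ with the vector $(x_{j0},\dots,x_{jm_j})$ modulo constants. For a collection $T=(T_j)$ of proper subsets $T_j\subsetneq\{0,\dots,m_j\}$, let
$$F_T=\{\xi\in K:\ \xi_{ja}=\min_{a'}\xi_{ja'}+\bar r\text{ exactly when }a\in T_j\}.$$
Let $N_T$ be the cone generated by the directions that raise a single $x_{ja}$ with $a\in T_j$. Capping each $x_{ja}$ at $\min_{a'}x_{ja'}+\bar r$ shows that the sets $F_T+N_T$ partition $\mathbb R^N$. At $\xi\in F_T$, every action in $T_j$ is strictly dominated by an action minimizing $\xi_{ja'}$. Hence $S(\xi+n)=S(\xi)$ for $n\in N_T$.

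Use as coordinates the differences from a reference action outside each $T_j$. This change of coordinates preserves volume. In them, $N_T$ is the nonnegative orthant in the coordinates indexed by $T$. The set $F_T$ is a graph over a bounded set in the remaining $k_T=N-\sum_j|T_j|$ coordinates. So Lebesgue measure on $wF_T+N_T$ is $w^{k_T}d\xi\,dn$, where $d\xi$ is Lebesgue measure in those remaining coordinates. Identity (A.1) follows with $k_T$ in place of $\dim F$.

Let $O_d$ be the open cone on which $d_j$ uniquely maximizes $y_{ja}$ for every $j$. If $k_T=0$, every agent has a strictly dominant action $d_j$, and $N_T=-\operatorname{cl}O_d$. This gives (A.1) at $w=0$, and hence Proposition 1. If $k_T=1$, at most one agent lacks a strictly dominant action, so Lemma 2 holds. Theorems 1 and 2 follow as before.

Finally, $O_d$ is a linear image of an orthant. Differentiating along its $N$ edges proves Corollary 1. $\square$
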